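# The Computational Limits of Locally Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents know only their neighbors and the links among them, and in each period they report a belief about a binary state. Under the locally Bayesian rule of Li and Tan (2020), a *hub*, meaning an agent linked to everyone, always reports the correct posterior. We show that, unless P = NP, no polynomial-time rule keeps this property even approximately. The bounds are worst-case over signals and over networks of at most $N$ agents. They cover deterministic rules that first report the agent's own signal and then map past reports and her latest signal to a new report, continuously in that signal. No such polynomial-time rule makes a hub follow evidence that stands at $N^{1/4-\varepsilon}$ to one, although order $\sqrt N$ to one is attainable. If she aims only to count her neighbors' signals at $c/N$ of face value, every fixed accuracy is attainable when $c<1$, but not when $c>1$. Under polynomial-time anonymous stationary linear rules, the number of times a hub eventually counts a signal cannot be confined to a range of ratio $N^{1-\varepsilon}$. DeGroot averaging attains ratio $N$.

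JEL: C63, D83, D85

Keywords: locally Bayesian learning, bounded rationality, hardness of approximation, DeGroot learning

## 1 Introduction

The head of a hospital unit wants to know whether a new treatment works. She hears from every physician in the unit, and she knows which of them talk to each other. To recover a physician's own evidence, she must subtract from his opinion whatever he took from his colleagues. He cannot see beyond those colleagues, so for all he knows he too hears from everyone. If he also aims to be right in that case, he performs the same subtraction on them, and she must reproduce it.

Li and Tan (2020) formalize this reasoning as *locally Bayesian learning*. Each agent treats her local network as the whole network and applies Bayes' rule. They implement it with an iterative rule that keeps an estimate for every clique around the agent, and they offer its tractability as an advantage over fully Bayesian learning. The rule errs in many networks, but it is always right for a hub, whose belief about the network is true.

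The number of cliques can be exponential, so it is natural to look for a cheaper rule that is nearly as good. We ask how far such an improvement can go. We allow everyone's behavior to be redesigned, and we ask for accuracy only at hubs. We keep the features that an agent sees only her local network, that her report is her belief, and that the report varies continuously with her latest signal. A rule is *tractable* if it runs in polynomial time. There are three main results. Their negative parts are worst-case and assume P ≠ NP.

First, a tractable rule cannot guarantee that a hub leans the right way, even when the evidence for one state exceeds the evidence for the other by a factor of $N^{1/4-\varepsilon}$. This holds for nonlinear and time-varying rules, and for rules that use the agents' names. A factor of $3\lceil\sqrt N\rceil$ is attained by a rule in which agents who are overruled by their neighbors report nearly even odds.

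Second, there is a sharp threshold in how much a tractable agent can rely on others. Suppose a hub tries to count her own signals once and each of her neighbors' signals $c/N$ times. She can do so to any fixed accuracy if $c<1$, and she cannot if $c>1$. The threshold is the point at which all her potential neighbors together weigh as much as she does. Bayes' rule calls for $c=N$.

Third, waiting does not help anonymous, stationary, linear rules, a class that includes the locally Bayesian rule and equal-weight DeGroot averaging. Averaging eventually counts a signal between $1/N$ times and once, depending on the network. No tractable rule in the class narrows this range to a ratio of $N^{1-\varepsilon}$. By this measure, the sophistication that polynomial time allows yields almost nothing beyond averaging.

The common source of these results is that every local network could be an entire network. Accuracy at hubs therefore constrains every agent, and the constraints nest along cliques. We find histories in which the nested constraints cannot cancel, however the rule uses its tolerance for error. One agent's behavior then reveals the approximate size of the largest clique.

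**Literature review**

Li and Tan (2021) study agents with finite depths of reasoning and show that moderate depth suffices in social quilts. Our bounds apply to every polynomial-time shortcut within our class of rules, whether or not it is organized by depth.

The closest hardness results are those of Hązła, Jadbabaie, Mossel, and Rahimian (2019, 2021). For fully Bayesian agents in a known network, they show that approximating a posterior is NP-hard when beliefs are revealed and PSPACE-hard when binary actions are. Liu (2026) studies hardness for a single decision maker. Efficient algorithms are known for Gaussian signals (Mossel, Olsman, and Tamuz (2016)), and Kanoria and Tamuz (2011) reduce the computation on trees. The network hardness results fix the other agents' behavior to be Bayesian, so they leave open whether a well-designed heuristic could do nearly as well. Ours quantify over the heuristics. The difficulty also has a different source, since our problem becomes easy when the network is known.

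Arguments from indistinguishable local views go back to Angluin (1980). Hendrickx, Olshevsky, and Tsitsiklis (2011) use them to limit what anonymous networks can compute. Here the task is feasible, and the obstacle is running time. The alternating corrections in our histories resemble the anti-imitation of Eyster and Rabin (2014). Inflating a graph so that its largest structures dominate a count is a standard device (Jerrum, Valiant, and Vazirani (1986)). Our reductions start from the known hardness of approximating the clique number.

Section 2 defines learning rules, and Section 3 solves the locally Bayesian rule. Section 4 studies accuracy in each period, and Section 5 accuracy in the long run. Appendix A contains the proofs.

## 2 The model

### 2.1 Networks and hubs

A network is a connected undirected graph on a set of agents $g\subseteq\{1,\dots,N\}$. The bound $N$ is known to all. Let $g_i$ consist of agent $i$ and her neighbors, and let $g_{ij}=g_i\cap g_j$. We identify a set $W\subseteq g$ with the subnetwork it induces, so $g_i$ is agent $i$'s *local network*. The size of the largest clique in $W$ is $\omega(W)$.

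Agent $i\in W$ is a *hub* of $W$ if she is linked to every other member of $W$. For $j\in W$, write $W_j=W\cap g_j$. This is $j$'s local network when the entire network is $W$. Its hubs include $j$ and all the hubs of $W$. Also, $W_j=W$ exactly when $j$ is a hub of $W$.

### 2.2 Information structure

There are two equally likely states. At the end of each period $t=0,1,\dots$, agent $i$ receives a signal, independent of all others given the state. We identify it with its log-likelihood ratio $x^i_t\in\mathbb R$, and write $X^i_t=\sum_{s\le t}x^i_s$. As in Li and Tan's definition of efficiency, guarantees must hold for every sequence of realized signals.

In each period $t\ge1$, agent $i$ reports her belief $\beta^i_t$, in log odds, to her neighbors. Signals before period 0 and reports before period 1 are set to zero. The signals *available* to a hub in period $t+1$ are her own through period $t$ and everyone else's through period $t-1$. She is *strongly efficient* if she always reports their sum:

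$$\beta^i_{t+1}=X^i_t+\sum_{j\ne i}X^j_{t-1}.\tag{1}$$

### 2.3 Learning rules

**Definition 1.** *A **rule** is a deterministic map that gives $\beta^i_{t+1}$ as a function of $N$, agent $i$'s name, her local network, all reports made in it through period $t$, and her latest signal $x^i_t$. It is continuous in $x^i_t$, and $\beta^i_1=x^i_0$. It is **tractable** if, for rational arguments, the sign of the report can be computed in time polynomial in $N$ and their bit length.*

All agents follow the same map, although it can treat different names differently. Apart from $N$, its arguments are those of Li and Tan's rule. When we say that a rule meets a bound that depends on $N$, we mean for all sufficiently large $N$. For the tractable rules we construct, the whole report is computable in polynomial time.

Three restrictions matter. If agents could send messages separate from their beliefs, they could simply pass on their signals. If reports could be discontinuous, an agent could put her conclusion in the sign of her report and encode $X^i_t$ in its magnitude. And if agents knew whether they were hubs, the non-hubs could report their cumulative signals and the hubs could solve (1) recursively.

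## 3 The locally Bayesian rule in closed form

Define the formal power series

$$\hat\beta^i=\sum_{t\ge0}\beta^i_{t+1}z^t,\qquad \hat x^i=\sum_{t\ge0}x^i_tz^t,\qquad \hat X^i=\frac{\hat x^i}{1-z}.$$

We begin with a family of rules under which everything that a hub's neighbors learn from one another cancels.

**Lemma 1.** *Let $\gamma\in(0,1]$. For each network $W$ with a hub, let $m(W)$ be a power series with constant term 1. The equation*

$$\hat X^i=m(g_i)\hat\beta^i+\frac{\gamma z}{1-\gamma z}\sum_{j\in g_i}m(g_{ij})\,(\hat\beta^i-\hat\beta^j)\tag{2}$$

*defines a rule. Under it, every hub $i$ of $g$ satisfies*

$$\Big[m(g)+\gamma z\sum_{j\ne i}m(g_j)\Big]\hat\beta^i=\hat X^i+\gamma z\sum_{j\ne i}\hat X^j.\tag{3}$$

Strong efficiency results when $\gamma=1$ and the bracket equals one. To arrange this, let $\pi_t(W)$ count the sequences $(j_0,\dots,j_t)$ in $W$ that start at a given hub $i$, have distinct consecutive entries, and lie within a clique. The count does not depend on which hub is chosen. We have $\pi_0=1$ and

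$$\pi_t(W)=\sum_{j\in W\setminus\{i\}}\pi_{t-1}(W_j).\tag{4}$$

**Proposition 1.** *The locally Bayesian rule is the only rule under which every hub is strongly efficient. It is given by (2) with $\gamma=1$ and $m(W)=\sum_{t\ge0}(-z)^t\pi_t(W)$. Agent $i$ can implement it by recalling only her last $\omega(g_i)$ signals and the last $\omega(g_i)$ periods of reports. Computing its reports exactly is #P-hard.*

The rule therefore needs only a short memory. The difficulty lies in finding its coefficients. One history, which we call the **test history**, shows why: everyone reports 1 in period 1 and 0 in every later period.

**Example 1.** *A locally Bayesian hub has six neighbors, who form either a hexagon or two disjoint triangles.*

The two networks have the same degrees. The test history arises when each agent $j$ has cumulative signals $X^j_t=(-1)^t\pi_t(g_j)$. In every period her own evidence must just offset what she attributes to her neighbors. Table 1 lists the hub's cumulative signal.

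| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| Hexagon | −6 | 18 | −42 | 90 | −186 |
| Two triangles | −6 | 18 | −54 | 162 | −486 |

Table 1: Private evidence that keeps the hub undecided

The growth rates are 2 and 3, which equal $\omega(g)-1$. The signal that leaves the hub undecided thus measures the largest clique. ⋄

## 4 When can a tractable rule follow the evidence?

Proposition 1 concerns exact computation. We now ask only that a hub favor the right state when the evidence is lopsided, and we allow her to discount her neighbors.

**Definition 2.** *Take the signals available to a hub, and multiply those of the other agents by $\gamma\in(0,1]$. Let $P$ be the sum of the positive terms and $-Q$ the sum of the negative terms. A rule has **margin** $R\ge1$ at **trust** $\gamma$ if, in every network and period and for all signals, each hub's report is positive when $P>RQ$ and negative when $Q>RP$.*

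The locally Bayesian rule has margin 1 at trust 1. More generally, a rule has margin $R$ at trust 1 if each hub's report is a sum of the available signals with positive weights that are within a factor $R$ of one another. The weights may depend on the network, the period and the signals themselves.

### 4.1 Full trust

Let $\sigma_t(W)$ count the sequences $(j_1,\dots,j_t)$ in $W$ that lie within a clique, with any repetitions allowed. Then $\sigma_0=1$,

$$\sigma_t(W)=\sum_{j\in W}\sigma_{t-1}(W_j),\qquad\text{and}\qquad \omega(W)^t\le\sigma_t(W)\le2^N\omega(W)^t.\tag{5}$$

The next lemma shows that the pattern in Example 1 survives under every rule with a finite margin, provided the network has enough hubs.

**Lemma 2.** *Suppose a rule has margin $R$ at trust 1, and $g$ has at least $6R^2$ hubs. Let $t\ge2$ be even. A hub who has seen the test history through period $t$ and then receives a signal $x\ge0$ makes a negative report if $x<(2R)^{-t}\sigma_t(g)$, and a positive report if $x>(2R)^t\sigma_t(g)$.*

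A margin requirement says nothing when the evidence is roughly balanced, so a rule might try to reach a balance and stay there. The many hubs prevent this. Each must offset all the others, so their signals grow until the newest round outweighs everything before it.

**Proposition 2.** *Consider trust $\gamma=1$.*

1. *Let $0<\varepsilon<1/4$. Unless P = NP, no tractable rule has margin $N^{1/4-\varepsilon}$.*
2. *Some tractable rule has margin $3\lceil\sqrt N\rceil$.*

The rule in part 2 is simple. Let $r=\lceil\sqrt N\rceil$. Write $X=X^i_t$ for the agent's own evidence and $f=\frac1r\sum_{j\in g_i\setminus\{i\}}\beta^j_t$ for her neighbors' discounted reports. She reports

$$\beta^i_{t+1}=\Big(1-\frac1{2r}\Big)\operatorname{median}\{0,\,X,\,X+f\}+\frac1{2r}(X+f).\tag{6}$$

When her neighbors agree with her, she reports little more than her own evidence. When they overrule her, she takes their side with a heavily damped report. Echoes are therefore not amplified, and the evidence that agents withhold is too small to overturn a large majority.

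### 4.2 A sharp threshold in trust

A hub might instead settle for less reliance on others, while applying her chosen weights accurately.

**Proposition 3.** *Fix a rational $c>0$, and let trust be $\gamma=c/N$.*

1. *If $c<1$, then for every $\delta>0$ some tractable rule has margin $1+\delta$. Moreover, this rule is linear, and each hub's weight on each available signal is within a factor $1\pm\delta$ of its target, which is 1 for her own signals and $\gamma$ for the others.*
2. *If $c>1$, there is a $\delta>0$ such that, unless P = NP, no tractable rule has margin $1+\delta$.*

Each further level of reasoning runs over at most $N$ agents and is discounted by $c/N$. When $c<1$, the deep levels are negligible, and agents can stop at a depth that does not depend on $N$. Lemma 1 ensures that the truncation errors do not build up in the hub's report. When $c>1$, the corrections grow with depth inside any clique that contains more than a fraction $1/c$ of the potential agents. Their growth rate again reveals the clique number.

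## 5 When long-run accuracy is intractable

Section 4 requires a hub to respond to evidence as soon as it can reach her. We now give her unlimited time, and restrict attention to a familiar class of rules.

**Definition 3.** *A rule is **stationary linear** if*

$$\beta^i_{t+1}=x^i_t+\sum_{k=1}^L a_k\,x^i_{t-k}+\sum_{j\in g_i}\sum_{k=1}^L a^j_k\,\beta^j_{t+1-k},\tag{7}$$

*where $L$ and the rational coefficients depend only on $N$, $i$ and her local network. It is **anonymous** if the coefficients are unchanged by relabeling the agents. It is **tractably specified** if they can be listed in time polynomial in $N$.*

Past signals in (7) can be recovered recursively from past reports, so (7) is a rule in the sense of Definition 1. The coefficients may be negative and may depend on the local network in any way.

**Definition 4.** *A stationary linear rule has **long-run distortion** $R$ if there are numbers $0<\ell\le u\le R\ell$, depending only on $N$, with the following property. In every network with a hub $i$, and for every agent $j$, if the only nonzero signal is $x^j_0=1$, then*

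$$\ell\le\liminf_{t\to\infty}\beta^i_t\le\limsup_{t\to\infty}\beta^i_t\le u.$$

By Proposition 1 and its proof, the locally Bayesian rule is anonymous and stationary linear, with distortion 1. At the other extreme is the averaging rule of DeGroot (1974), applied to log odds:

$$\beta^i_{t+1}=x^i_t+\beta^i_t+\frac1N\sum_{j\in g_i}(\beta^j_t-\beta^i_t).\tag{8}$$

**Proposition 4.** *Rule (8) is tractably specified, anonymous and stationary linear, and it has long-run distortion $N$. Let $0<\varepsilon<1$. Unless P = NP, no tractably specified anonymous stationary linear rule has long-run distortion $N^{1-\varepsilon}$.*

The lower bound involves a single informative signal and places no limit on the speed of learning. A hub knows the size of her network, so one might expect her to correct the average by multiplying it by that size. But then every agent must make such a correction, and a neighbor who sees only part of her local network cannot undo it directly.

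For the proof, we ask how much total private evidence an agent needs in order to keep reporting 1 while all her neighbors do the same. Long-run accuracy ties this quantity to the corresponding quantities in smaller local networks. We construct networks in which all the terms of this recursion have the same sign. Weights anywhere in $[\ell,u]$ then cannot hide the largest clique.

Stationarity cannot be dropped. Let agents work in pairs of periods, reporting $S+x^i_{2k}$ and then $S+2x^i_{2k}+x^i_{2k+1}$. Here $S$ is the sum, over the agent's local network and all earlier pairs, of the second report minus the first. Each such difference equals the speaker's total signal in that pair, so a hub eventually counts every signal exactly once. This code escapes Proposition 4 by using a common clock, and Proposition 2 by delaying the response to news.

## 6 Conclusion

Being right whenever one sees the whole network is a modest requirement for a learning rule. It already determines the locally Bayesian rule, and unless P = NP, even weak forms of it are out of reach in polynomial time. We have located the boundary exactly for trust, apart from the point $c=1$. For the long-run distortion of anonymous stationary linear rules, we have located it up to a factor $N^{\varepsilon}$ for every $\varepsilon>0$.

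We have not determined the best tractable margin at full trust. Its exponent lies between $1/4$ and $1/2$. Our bounds are also worst-case. They do not rule out tractable rules that are accurate with high probability under a given signal distribution, and the locally Bayesian rule itself is tractable when cliques have bounded size.

## References

Angluin, D. (1980): "Local and Global Properties in Networks of Processors," *ACM Symposium on Theory of Computing*, 82–93.

Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998): "Proof Verification and the Hardness of Approximation Problems," *Journal of the ACM*, 45, 501–555.

DeGroot, M. H. (1974): "Reaching a Consensus," *Journal of the American Statistical Association*, 69, 118–121.

Eyster, E., and M. Rabin (2014): "Extensive Imitation Is Irrational and Harmful," *Quarterly Journal of Economics*, 129, 1861–1898.

Håstad, J. (1999): "Clique Is Hard to Approximate within $n^{1-\varepsilon}$," *Acta Mathematica*, 182, 105–142.

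Hązła, J., A. Jadbabaie, E. Mossel, and M. A. Rahimian (2019): "Reasoning in Bayesian Opinion Exchange Networks Is PSPACE-Hard," *Conference on Learning Theory*; arXiv:1809.01077.

——— (2021): "Bayesian Decision Making in Groups Is Hard," *Operations Research*, 69; arXiv:1705.04770.

Hendrickx, J. M., A. Olshevsky, and J. N. Tsitsiklis (2011): "Distributed Anonymous Discrete Function Computation," *IEEE Transactions on Automatic Control*, 56, 2276–2289.

Jerrum, M., L. Valiant, and V. Vazirani (1986): "Random Generation of Combinatorial Structures from a Uniform Distribution," *Theoretical Computer Science*, 43, 169–188.

Kanoria, Y., and O. Tamuz (2011): "Efficient Bayesian Social Learning on Trees," arXiv:1102.1398.

Li, W., and X. Tan (2020): "Locally Bayesian Learning in Networks," *Theoretical Economics*, 15, 239–278. Numbered items refer to the version of March 30, 2019.

——— (2021): "Cognitively-Constrained Learning from Neighbors," *Games and Economic Behavior*, 129, 32–54.

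Liu, Y. (2026): "On the Complexity of Bayesian Signal Processing," arXiv:2608.29840.

Mossel, E., N. Olsman, and O. Tamuz (2016): "Efficient Bayesian Learning in Social Networks with Gaussian Estimators," *54th Allerton Conference*; arXiv:1002.0747.

Valiant, L. (1979): "The Complexity of Enumeration and Reliability Problems," *SIAM Journal on Computing*, 8, 410–421.

Zuckerman, D. (2007): "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, 3, 103–128.

## A Appendix: Cited results and proofs

### A.1 Hardness of clique problems

We use three known results about graphs $H$ with $n$ vertices.

**Fact 1** (Valiant (1979)). Counting the cliques of $H$, or equivalently the independent sets of its complement, is #P-hard.

**Fact 2** (Håstad (1999); Zuckerman (2007)). Let $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm distinguishes $\omega(H)\le n^{\varepsilon}$ from $\omega(H)\ge n^{1-\varepsilon}$.

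**Fact 3** (Arora et al. (1998), with the standard reduction from 3SAT to clique). There are constants $0<\alpha<\alpha'<1$ such that, unless P = NP, no polynomial-time algorithm distinguishes $\omega(H)\le\alpha n$ from $\omega(H)\ge\alpha' n$.

### A.2 Proofs

**Proof of Lemma 1:** Multiply (2) by $1-z$ and take the coefficient of $z^t$. This expresses $x^i_t$ as $\beta^i_{t+1}$ plus a linear function of earlier reports in $g_i$, with coefficients determined by the local network. Hence (2) defines a rule.

Sum (2) over all agents. The two terms belonging to each link cancel, so

$$\sum_{j\in g}\hat X^j=\sum_{j\in g} m(g_j)\hat\beta^j.$$

For a hub $i$, we have $g_i=g$ and $g_{ij}=g_j$. Add $\gamma z$ times this identity to $1-\gamma z$ times her equation (2). The terms in $\hat\beta^j$ with $j\ne i$ cancel, leaving (3). ∎

**Proof of Proposition 1:** *Locally Bayesian hubs are strongly efficient.* By Li and Tan's Lemma 4, a higher-order estimate depends only on the clique of distinct agents involved. Adding a hub $i$ to a clique of at least two agents leaves their shared local network unchanged. By induction on time in their equation (5), it leaves the estimate unchanged as well. The error term in their Lemma 2 therefore vanishes, and the signal that $i$ extracts from $\beta^j_t$ is $x^j_{t-1}$. Their equation (4) now gives (1).

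*Uniqueness.* Take any rule under which hubs are strongly efficient, and any array of reports $(\beta^j_s)$. For each $W$ and each hub $i$ of $W$, set $X_{-1}(i,W)=0$ and

$$X_t(i,W)=\beta^i_{t+1}-\sum_{j\in W\setminus\{i\}}X_{t-1}(j,W_j).\tag{9}$$

We claim that in every network $W$ with a hub, the cumulative signals $X_s(j,W_j)$ for $s\le t-1$ generate the array through period $t$. This is vacuous for $t=0$. If it holds for $t$, then by (1) a hub of $W$ who receives the signal $x$ reports

$$x+\sum_{j\in W}X_{t-1}(j,W_j).\tag{10}$$

For hub $i$, this equals $\beta^i_{t+1}$ when $x=X_t(i,W)-X_{t-1}(i,W)$. Applying this to each pair $(j,W_j)$ proves the claim for $t+1$. Every agent is a hub of her own local network, so (10) determines the rule at every history.

*Closed form.* By (4), the stated series satisfies $m(W)+z\sum_{j\ne i}m(W_j)=1$. By Lemma 1, hubs are strongly efficient under (2). By uniqueness, (2) is the locally Bayesian rule.

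*Recall.* Let $\omega=\omega(g_i)$, and let $W\subseteq g_i$ have $k\ge1$ hubs. Then

$$\big(1+(k-1)z\big)m(W)=1-z\sum_{j\text{ not a hub of }W}m(W_j),$$

and each $W_j$ in the sum has more than $k$ hubs. Downward induction on $k$ shows that $m(W)\prod_{s=k-1}^{\omega-1}(1+sz)$ is a polynomial of degree at most $\omega-k$. Hence, with $\Pi=\prod_{s=1}^{\omega-1}(1+sz)$, every $\Pi\, m(W)$ is a polynomial of degree at most $\omega-1$. Multiplying (2) by $(1-z)\Pi$ gives a recursion of the form (7). It uses the signals $x^i_t,\dots,x^i_{t-\omega+1}$ and the reports of periods $t,\dots,t-\omega+1$.

*Hardness.* Form $g$ by adding a hub to $H$. At the test history, (4) and (9) give $X_t(i,W)=(-1)^t\pi_t(W)$. With $x=0$, the report (10) is $(-1)^{t-1}\big(\pi_{t-1}(g)+\pi_t(g)\big)$, so these reports determine every $\pi_t(g)$. Let $\kappa_k$ be the number of $k$-cliques in $H$. A complete graph on $a+1$ vertices has $a^t$ walks of length $t$ from a given vertex. By inclusion–exclusion, for $t\ge1$,

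$$\pi_t(g)=\sum_{k=1}^{t}\kappa_k\sum_{a=0}^k(-1)^{k-a}\binom ka a^t.$$

This system is triangular with diagonal entries $t!$, so it yields all the $\kappa_k$. Fact 1 applies. ∎

**Proof of Lemma 2:** Let $i$ be a hub of $W$. Say that signals $x_0,\dots,x_t$ *fit* $(i,W)$ if the following holds for each $s\le t$. When agent $i$ has local network $W$, has seen the test history through period $s$, and receives $x_s$, she makes the test report for period $s+1$.

Suppose each $j\in W$ receives signals through period $t-1$ that fit $(j,W_j)$. Then the network $W$ generates the test history through period $t$. The margin requirement therefore applies to each hub of $W$ in period $t+1$, whatever signal she receives in period $t$.

Let $K$ be the set of hubs of $g$, and consider all sets $W$ with $K\subseteq W\subseteq g$. This family is closed under $W\mapsto W_j$. For every such $W$ and each of its hubs $i$, we construct numbers $y_s(i,W)>0$ such that the signals $(-1)^sy_s(i,W)$ fit $(i,W)$. Writing $T_s(W)=\sum_{j\in W}y_s(j,W_j)$, they will satisfy

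$$\frac{T_{s-1}(W)}{2R}\le y_s(i,W)\le 2R\,T_{s-1}(W)\qquad(s\ge1).\tag{11}$$

Start with $y_0=1$. Suppose the construction is complete through $t-1$ for all pairs, where $t\ge1$ has either parity. Fix $(i,W)$ and abbreviate $T_s=T_s(W)$. Each $j\in K$ has $W_j=W$, so for $1\le s\le t-1$,

$$T_s\ge\frac{|K|}{2R}\,T_{s-1}\ge3R\,T_{s-1}.$$

Consequently,

$$\sum_{s\le t-2}T_s\le\frac{T_{t-1}}{3R-1}\le\frac{T_{t-1}}{2R}.$$

Give agent $i$ the signal $(-1)^ty$, with $y\ge0$. The available evidence of sign $(-1)^{t-1}$ totals $A=T_{t-1}+T_{t-3}+\cdots$. The evidence of sign $(-1)^t$ totals $y+B$, where $B=T_{t-2}+T_{t-4}+\cdots$. Thus $T_{t-1}\le A\le2T_{t-1}$ and $B\le T_{t-1}/(2R)$. There are two cases of interest.

- If $y<T_{t-1}/(2R)$, then $R(y+B)<A$, so her report has sign $(-1)^{t-1}$.
- If $y>2RT_{t-1}$, then $y+B>RA$, so her report has sign $(-1)^t$.

By continuity, her report is zero at some $y$ in the closed interval between these bounds. Take this value as $y_t(i,W)$. This completes the construction.

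By (5), (11) and induction,

$$(2R)^{-(t-1)}\sigma_t(W)\le T_{t-1}(W)\le(2R)^{t-1}\sigma_t(W).$$

Substituting these bounds into the two cases, with $W=g$ and $t$ even, proves the lemma. ∎

**Proof of Proposition 2:** *Part 1.* Suppose a tractable rule has margin $R=N^{1/4-\varepsilon}$. Given $H$ with $n$ vertices, where $n$ is large, set $N=2n$. Form $g$ by adding $\lceil6\sqrt N\rceil$ agents linked to everyone. Then $|g|\le N$, and $g$ has at least $6R^2$ hubs.

Let $k=\lfloor N^{3/4}/5\rfloor$. Compute the sign of a hub's report after the test history through period $t=N$ and the signal $k^N$. This takes time polynomial in $n$. By Lemma 2 and (5), the report is negative if $k<\omega(g)/(2R)$ and positive if $k>4R\,\omega(g)$.

If $\omega(H)\ge n^{1-\varepsilon}$, then $\omega(g)/(2R)\ge N^{3/4}/4>k$. If $\omega(H)\le n^\varepsilon$, then $\omega(g)\le8\sqrt N$, and $4R\,\omega(g)\le32N^{3/4-\varepsilon}<k$. The sign distinguishes the two cases, so P = NP by Fact 2.

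*Part 2.* The right side of (6) is continuous, piecewise linear and strictly increasing in $X$, and it equals $X$ when $f=0$. An agent can therefore recover $X^i_{t-1}$ from the last two periods of reports, and (6) is a tractable rule.

The median of three numbers lies between any two of them. Hence the report $\beta$ in (6) has the sign of $X+f$. Writing $v^-=\max\{-v,0\}$, it also satisfies

$$\beta^-\le X^-+\frac{f^-}{2r}\qquad\text{and}\qquad\beta\ge X-f^-.\tag{12}$$

Consider a hub $i$ in period $t+1$, with evidence totals $P$ and $Q$. Let $D_s=\sum_{j\in g}(\beta^j_s)^-$. When forming her report for period $s$, each agent has $f^-\le D_{s-1}/r$. For $1\le s\le t$, summing the first inequality in (12) gives

$$D_s\le Q+\frac{N}{2r^2}D_{s-1}\le Q+\tfrac12D_{s-1}.$$

Since $D_0=0$, it follows that $D_s\le2Q$. The second inequality in (12) then gives $\beta^j_t\ge X^j_{t-1}-2Q/r$. For the hub, therefore,

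$$X+f\ \ge\ X^i_t+\frac1r\sum_{j\ne i}X^j_{t-1}-2Q\ \ge\ \frac Pr-3Q.$$

Her report is positive when $P>3rQ$. Reversing all signals reverses all reports, which gives the other case. ∎

**Proof of Proposition 3:** *Part 1.* Fix a depth $L$ with $c^L<1/2$, and use rule (2) with

$$m(W)=\sum_{s=0}^{L-1}(-\gamma z)^s\pi_s(W).$$

These counts can be found by enumeration in time $N^{O(L)}$, so the rule is tractable. By (4), the bracket in (3) telescopes to $1-\xi z^L$, where $\xi=(-\gamma)^L\pi_L(g)$. Since $\pi_L(g)\le N^L$, we have $|\xi|\le c^L$.

Dividing (3) by $1-\xi z^L$ shows that the hub's weight on each available signal is its target times a partial sum $1+\xi+\dots+\xi^k$. Every such sum is within $c^L/(1-c^L)$ of 1. The rule therefore has margin $1/(1-2c^L)$. A large enough $L$ gives both claims.

*Part 2.* Take $\alpha$ and $\alpha'$ from Fact 3. Choose an integer $k\ge1$ with $ck/(k+1)>1$. Then choose $\eta\in(0,1)$ and a rational $\theta$ such that

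$$\rho:=(1-\eta)\frac{ck}{k+1}>1\qquad\text{and}\qquad(1+\eta)(k+\alpha)<\theta<(1-\eta)(k+\alpha').$$

Set $C=3\rho/(\rho-1)$ and $\delta=\eta/(2C+2)$. Suppose a tractable rule has margin $1+\delta$.

Given $H$ with $n$ vertices, form $g$ by adding a set $K$ of $kn$ agents linked to everyone. Let $N=(k+1)n$, so that $(1-\eta)\gamma|K|=\rho$. We may assume $n$ is large enough that $\gamma\le\eta/4$.

As in Lemma 2, consider all $W$ with $K\subseteq W\subseteq g$ and all hubs $i$ of $W$. We construct numbers $Y_s(i,W)>0$, with $Y_0=1$ and the convention $Y_{-1}=0$, such that the signals $(-1)^s(Y_s+Y_{s-1})$ fit $(i,W)$. Writing now $T_s(W)=\sum_{j\in W}Y_s(j,W_j)$, they will satisfy

$$(1-\eta)\gamma\,T_{s-1}(W)\le Y_s(i,W)\le(1+\eta)\gamma\,T_{s-1}(W)\qquad(s\ge1).\tag{13}$$

Suppose this is done through $t-1$, and fix $(i,W)$. Summing (13) over $K$ gives $T_s\ge\rho T_{s-1}$ for $1\le s\le t-1$. Also $Y_s(i,W)\le2\gamma T_s$ for all $s\le t-1$. This follows from (13) when $s\ge1$, and from $\gamma T_0\ge\gamma|K|>1$ when $s=0$. Let $\tau=\gamma T_{t-1}$, and define

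$$E=\sum_{s\le t-1}Y_s(i,W)+\gamma\sum_{j\ne i}\sum_{s\le t-2}Y_s(j,W_j),\qquad \tau'=\tau-\gamma Y_{t-1}(i,W).$$

The preceding bounds give

$$E\le3\gamma\sum_{s\le t-1}T_s\le C\tau\qquad\text{and}\qquad(1-\eta/2)\tau\le\tau'\le\tau.$$

Give agent $i$ the signal $(-1)^t\big(Y+Y_{t-1}(i,W)\big)$, where $Y\ge-Y_{t-1}(i,W)$. The weighted evidence of sign $(-1)^t$ totals $E+Y$. The weighted evidence of the opposite sign totals $E+\tau'$. Recall that $\delta(C+1)=\eta/2$.

- If $Y<(1-\eta)\tau$, then $(1+\delta)(E+Y)<E+(1-\eta/2)\tau\le E+\tau'$, so her report has sign $(-1)^{t-1}$.
- If $Y>(1+\eta)\tau$, then $(1+\delta)(E+\tau')\le E+(1+\eta/2)\tau<E+Y$, so her report has sign $(-1)^t$.

Continuity gives a value $Y_t(i,W)$ that satisfies (13) and produces a zero report. This completes the construction. By (5) and (13), $T_{t-1}(W)$ lies between $((1-\eta)\gamma)^{t-1}\sigma_t(W)$ and $((1+\eta)\gamma)^{t-1}\sigma_t(W)$.

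Now take $W=g$, an even $t$, and a signal $x\ge0$. The corresponding $Y$ lies in $[x-2\tau,\,x]$. By the two cases above, the hub's report is

$$\text{negative if }x<((1-\eta)\gamma)^t\sigma_t(g),\qquad\text{positive if }x>3((1+\eta)\gamma)^t\sigma_t(g).$$

Evaluate its sign at $t=2N^2$ and $x=(\theta\gamma n)^t$, which takes polynomial time. We have $\omega(g)=kn+\omega(H)$. By (5), the report is negative when $\omega(H)\ge\alpha'n$. Since $(3\cdot2^N)^{1/t}\to1$, it is positive when $\omega(H)\le\alpha n$ and $n$ is large. So P = NP by Fact 3. ∎

**Proof of Proposition 4:** The updating matrix in (8) is symmetric, stochastic and irreducible, and its diagonal is positive. After a single unit signal, all reports therefore converge to $1/|g|\in[1/N,1]$. The other properties of (8) are immediate.

For the lower bound, take a tractably specified anonymous stationary linear rule with long-run distortion $R=N^{1-\varepsilon}$.

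*Step 1: A recursion.* Consider an agent with local network $W$. The signals that keep her reporting 1 forever, when all her neighbors do so, have generating function

$$\mu_W(z)=\frac{1-\sum_{j\in W}\sum_k a^j_kz^k}{(1-z)\big(1+\sum_k a_kz^k\big)}.$$

Exchanging two hubs is an automorphism of $W$. By anonymity, $\mu_W$ is therefore the same for every hub.

Fix a hub $i$ of the network $W$. Solving the linear system (7) gives $\hat\beta^i=\sum_{j\in W}\phi_j\hat x^j$, where the $\phi_j$ are rational functions. The coefficients of $\phi_j$ are her reports after the single signal $x^j_0=1$. By Definition 4 and Abel summation, all limit points of $w_j(z)=(1-z)\phi_j(z)$ as $z\uparrow1$ lie in $[\ell,u]$. Being rational, $w_j$ has no pole at 1, and $w_j(1)\in[\ell,u]$.

If each $j\in W$ receives the signals with generating function $\mu_{W_j}$, everyone reports 1 forever. Hence $\sum_{j\in W}w_j\mu_{W_j}=1$, or

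$$\mu_W\sum_{j\text{ a hub of }W}w_j=1-\sum_{j\text{ not a hub of }W}w_j\,\mu_{W_j}.\tag{14}$$

The sets $W_j$ on the right are smaller than $W$. By induction on $|W|$, no $\mu_W$ has a pole at 1. From now on, $\mu_W$ and $w_j$ denote values at $z=1$. The number $\mu_W$ can be computed in polynomial time from the rule's coefficients, by cancelling common factors $1-z$.

*Step 2: The network.* Let $H$ have $n\ge36$ vertices, and set $M=n^{\lceil3/\varepsilon\rceil}$. Replace each vertex of $H$ by a complete bipartite graph with two *sides* of $M$ agents each. For each edge of $H$, link every agent of one endpoint to every agent of the other. Finally, add a hub $o$. The resulting network $g$ has $N=2nM+1$ agents.

Every clique has at most $h=2n+1$ members. Since $R=N/N^\varepsilon\le3nM/n^3$, we have

$$M\ge4hR.\tag{15}$$

For a clique $K$ containing $o$, let $W(K)=\bigcap_{j\in K}g_j$. Let $d(K)$ be the largest number of agents that can be added to $K$ while keeping it a clique. Then $W(K)_j=W(K\cup\{j\})$ for $j\in W(K)$, and $d(\{o\})=2\omega(H)$. We need two properties.

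(a) *Every maximal clique has odd size.* It contains $o$, and for each vertex of $H$ it contains either no agent or exactly one from each side.

(b) *The hubs of $W(K)$ are exactly the members of $K$.* If $j\in W(K)\setminus K$, then his side contains no member of $K$. All $M$ agents on that side have the same neighbors, so all lie in $W(K)$. They are not linked to each other, so $j$ is not a hub.

The argument for (b) also shows that if $d(K)\ge1$, then at least $M$ agents $j\in W(K)\setminus K$ have $d(K\cup\{j\})=d(K)-1$.

*Step 3: There is no cancellation.* Let $\nu_K=(-1)^{|K|-1}u\,\mu_{W(K)}$. By (b), equation (14) becomes

$$\nu_K\sum_{j\in K}p_j=(-1)^{|K|-1}+\sum_{j\in W(K)\setminus K}p_j\,\nu_{K\cup\{j\}},\tag{16}$$

where the numbers $p_j=w_j/u$ depend on $K$ and lie in $[1/R,1]$. The sum on the left lies in $[1/R,h]$. We show by induction on $d=d(K)$ that

$$\frac{2^{d}}{h}\le\nu_K\le R\,(NR)^{d}.\tag{17}$$

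If $d=0$, the right side of (16) equals 1 by (a), and (17) follows. If $d\ge1$, every term in the sum on the right is positive by the induction hypothesis. By (15), the right side is at least

$$\frac MR\cdot\frac{2^{d-1}}h-1\ \ge\ 2^{d+1}-1\ \ge\ 2^d.$$

It is at most $1+(N-1)R(NR)^{d-1}\le(NR)^d$. This proves (17).

*Step 4: The reduction.* Let $\mu_*$ be the value of $\mu$ for a two-agent network, with the same $N$. By (14), $2u\mu_*\in[1,R]$. The ratio $Z=\mu_g/(2\mu_*)=\nu_{\{o\}}/(2u\mu_*)$ is computable in time polynomial in $n$. By (17) and $h,R\le N$,

$$\frac{4^{\omega(H)}}{N^2}\le Z\le N^{4\omega(H)+1}.$$

Since $\log N=O(\log n)$, for large $n$ we have $Z>2^{\lceil\sqrt n\rceil}$ when $\omega(H)\ge n^{2/3}$, and $Z<2^{\lceil\sqrt n\rceil}$ when $\omega(H)\le n^{1/3}$. So P = NP by Fact 2. ∎
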